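\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\M}{\mathcal M}
\newcommand{\Ham}{\mathcal H}
\newcommand{\Sel}{\mathcal D}
\newcommand{\Rr}{\mathcal R_{\mathrm{route}}}
\newcommand{\Rp}{\mathcal R_{\mathrm{pol}}}
\newcommand{\vh}{\widehat v}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Sharp Regret Bounds for Hamilton--Jacobi Navigation\\ Across the Cut Locus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vehicle that plans with a reduced model of a flow loses time in the true flow. Hu, Kong, and Yang proved that this regret is quadratic, and the route displacement linear, in the $C^2$ norm of the model error, provided that the optimal route is unique and nondegenerate. We weaken the norm and remove the nondegeneracy. In the plane, the regret integrated over starting points is quadratic in the $H^1$ norm of the error, and the integrated displacement is linear. This holds for committed routes and for executed feedback policies, with arbitrary ties and conjugate points and with no logarithmic loss. Only one of the two flows has to be $C^{1,1}$, and it may be the reduced one, so the constants need not depend on the unresolved scales. In dimension $n$ the estimate holds in $W^{1,p}$ exactly when $p\ge2$ and $p>n-1$. At a fixed start off the cut locus it holds in the Lipschitz norm, and can fail in every $W^{1,p}$ with $p<\infty$. The rates are optimal, and $C^{1,1}$ cannot be lowered to $C^{1,\alpha}$ with $\alpha<1$.
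\end{abstract}

\section{Introduction}

A vehicle that steers by a forecast of the current generally arrives later than one that knows the current. The delay is its \emph{regret}. What a forecast omits lies mostly at small scales and has large derivatives. A regret bound is therefore more useful the fewer derivatives of the error it involves.

Hu, Kong, and Yang~\cite{HKY} studied this question for planar Zermelo navigation with a true flow $v$ and a reduced flow $\vh$. Their regular-regime theorem~\cite[Theorem 3.2]{HKY} assumes a unique optimal route, a coercive second variation, and a value function that is $C^2$ along the route. It bounds the route displacement by $C\|\vh-v\|_{C^2}$ and the regret by $C\|\vh-v\|_{C^2}^2$. For an error of amplitude $a$ and wavelength $\varepsilon$, this requires $a\ll\varepsilon^2$ and gives a regret of order $a^2/\varepsilon^4$. The constant depends on the starting point and on the true flow. They also show that the selected route jumps at a tie, so the displacement bound cannot hold uniformly in the starting point.

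Our starting observation is that the fragility of a route is controlled by a second difference of the value function at its starting point, taken at the scale of the error. The value function of a $C^{1,1}$ flow is semiconcave, so these second differences are quadratic on average, however complicated the cut locus is. This suffices for Lipschitz errors. An $H^1$ error is harder, because its effect varies from route to route and might be largest on the fragile routes. We show that fragile routes spread apart and sweep out regions of controlled overlap, so that one error cannot act strongly on too many of them.

Several lines of earlier work are relevant. Quadratic loss under model error is known for linear-quadratic control~\cite{MTR}. For nonlinear systems, Lin et al.~\cite{Lin} bound the effect of model mismatch when the value functions are $C^2$, and Jones and Peet~\cite{JP} bound suboptimality by a Sobolev error in the value function. The passage from quadratic growth to stability under Lipschitz perturbations is standard in optimization~\cite{BS,DL}, and our pointwise estimate uses it at a finite scale. Semiconcavity of minimum-time functions is classical~\cite{CS}, and second-order sensitivity relations are developed in~\cite{CFS}. Our separation estimate is a form of Mather's crossing lemma~\cite{Mather}; a closely related estimate appears in~\cite{CCHW}. We prove the versions we need in order to control the constants. Our covering argument uses Minty's parameterization of a monotone graph (see~\cite{AA}), and is related to the integral bounds for oscillations of subdifferentials in~\cite{CDM}. To our knowledge, the second-order bound across the cut locus for Sobolev errors and its sharp range of exponents are new.

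\medskip
\noindent{\bf Main results.}
Theorem~\ref{thm:main} has an integrated part and a pointwise part. In the plane, the integrated part says that, for a compact set $K$ of starting points and an error small in $H^1$,
\[
\int_K\Sel\,dx\le C\|\vh-v\|_{H^1},\qquad
\int_K(\Rr+\Rp)\,dx\le C\|\vh-v\|_{H^1}^2 .
\]
Here $\Sel$ is the route displacement, and $\Rr$ and $\Rp$ are the regrets of the committed route and of the executed policy. We assume only that one of the two subcritical flows is $C^{1,1}$ and that its optimal routes avoid the edge of the planning region. The pointwise part yields Corollary~\ref{cor:regular}, which gives the three estimates of~\cite[Theorem 3.2]{HKY} under weaker hypotheses and with the Lipschitz norm in place of the $C^2$ norm. Both parts hold in every dimension and give optimal rates for H\"older errors. Propositions~\ref{prop:norm} and~\ref{prop:smooth} establish sharpness. The theorem of~\cite{HKY} also asserts differentiable dependence of the route on smooth errors, with an expansion of the regret; we make no such assertion for rough errors.

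Section~\ref{sec:setup} describes the model. Section~\ref{sec:main} proves the estimates, Section~\ref{sec:sharp} treats their sharpness and their consequences for model reduction, and Section~\ref{sec:conclusion} concludes.

\section{Zermelo navigation with a rough model error}\label{sec:setup}

We use the model of~\cite{HKY} in dimension $n\ge2$. The definitions below remain meaningful when optimal routes are not unique.

\subsection{Routes and value function}

Let $\Omega\subset\R^n$ be bounded, open, and convex, and let $\Gamma=\overline B(x_T,\rho)\subset\Omega$ be the target, with $\rho>0$. Fix the vehicle speed $s$ and a margin $0<c_0<s$. A \emph{flow} is a continuous field $w:\overline\Omega\to\R^n$ with $|w|\le s-c_0$. For $y\ne0$, let $F_w(x,y)$ be the positive solution $t$ of $|y/t-w(x)|=s$, and put $F_w(x,0)=0$. This is the Randers metric of the problem~\cite{BRS}. It is convex and positively homogeneous in $y$, it is a smooth function of $(w(x),y)$ for $y\neq0$, and
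\[
|y|/(2s)\le F_w(x,y)\le |y|/c_0 .
\]

A \emph{route} from $x$ is a Lipschitz curve in $\overline\Omega$ that starts at $x$ and ends at its first visit to $\Gamma$. Its travel time is $\J_w(\xi)=\int F_w(\xi,\dot\xi)$. The least travel time $V_w(x)$ is attained, and $\M_w(x)$ denotes the set of optimal routes. We call $\J_w(\xi)-V_w(x)$ the \emph{$w$-excess} of $\xi$. The function $V_w$ vanishes on $\Gamma$ and is $c_0^{-1}$-Lipschitz on $\overline\Omega$.

Every route can be parameterized by \emph{$w$-time}, so that $\dot\xi=w(\xi)+su$ with a unit heading $u$. Allowing $|u|\le1$ does not lower the value, since then $F_w(\xi,\dot\xi)\le1$. To a unit heading $u$ at $x$ we attach the covector
\begin{equation}\label{eq:P}
P=-\frac{u}{s+w(x)\cdot u}.
\end{equation}
Equivalently, $u=-P/|P|$ and $\Ham_w(x,P):=s|P|-w(x)\cdot P=1$. Note that $1/(2s)\le|P|\le1/c_0$. Implicit differentiation at $y=w(x)+su$ gives
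\begin{equation}\label{eq:dF}
\partial_yF=-P,\qquad \partial_wF=P,\qquad P\cdot y=-1,
\end{equation}
where $\partial_w$ is the derivative with respect to the vector $w(x)$.

\subsection{Regret and route displacement}

Let $v$ be the true flow, $\vh$ the reduced flow, and $e=\vh-v$. We take the worst case over all ways of breaking ties:
\[
\Rr(x)=\sup_{\xi\in\M_{\vh}(x)}\J_v(\xi)-V_v(x),\qquad
\Sel(x)=\sup_{\xi\in\M_{\vh}(x),\ \xi'\in\M_v(x)}\|\xi-\xi'\|_{C^0([0,1])}.
\]
In $\Sel$, each route is parameterized on $[0,1]$ with constant speed for its own metric.

A heading is \emph{$\vh$-optimal} at $y\in\Omega\setminus\Gamma$ if it equals $-P/|P|$ for some $P$ in the Fr\'echet superdifferential $D^+V_{\vh}(y)$ with $\Ham_{\vh}(y,P)=1$. Where $V_{\vh}$ is differentiable, this is the usual feedback $-\nabla V_{\vh}/|\nabla V_{\vh}|$. An \emph{executed trajectory} from $x$ is a Lipschitz solution of
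\begin{equation}\label{eq:loop}
\dot X=v(X)+su(t),\qquad X(0)=x,\qquad u(t)\text{ is $\vh$-optimal at $X(t)$ for a.e.\ }t,
\end{equation}
continued until it meets $\Gamma\cup\partial\Omega$. If it ends on $\Gamma$, its arrival time is $\J_v(X)$ and its regret is $\J_v(X)-V_v(x)$. Otherwise its regret is $+\infty$. We let $\Rp(x)$ be the supremum of these regrets, with $\sup\emptyset=0$. Thus a bound on $\Rp$ applies to every solution of the closed loop. Appendix~\ref{app} shows that, in the setting of our theorem, solutions exist whenever $\vh\in C^{1,1}$.

Integrals of suprema over routes are understood as upper integrals, so no measurable selection is needed.

\subsection{Size of the reduction error}

We treat Sobolev and H\"older errors together by setting
\[
[e]_p=\inf_{f\in C_c^1(\R^n;\R^n)}\Bigl(\|f\|_{W^{1,p}(\R^n)}+\|e-f\|_{L^\infty(\Omega)}^{1/2}\Bigr).
\]
Then, for $0<\alpha\le1$,
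\begin{equation}\label{eq:gauge}
[e]_p\le\|e\|_{L^\infty}^{1/2},\qquad
[e]_p\le C\|e\|_{W^{1,p}(\Omega)},\qquad
[e]_p\le C\|e\|_{C^{0,\alpha}}^{1/(2-\alpha)}\ \text{ if }\|e\|_{C^{0,\alpha}}\le1 .
\end{equation}
For the first bound take $f=0$. For the others, extend $e$ by reflection across the Lipschitz boundary and a cutoff, which preserves continuity, and mollify at scale $\delta$. Letting $\delta\to0$ gives the second bound. Taking $\delta=\|e\|_{C^{0,\alpha}}^{1/(2-\alpha)}$ gives $\|f\|_{W^{1,\infty}}\le C\delta$ and $\|e-f\|_{L^\infty}\le C\delta^2$, hence the third.

\section{Stability of decisions without nondegeneracy}\label{sec:main}

We first state the estimates. We then study the smoother of the two flows, compare the two flows at a single start, and finally sum over starts.

\subsection{Linear displacement and quadratic regret}

\begin{assumption}\label{as}
The set $K\subset\Omega\setminus\Gamma$ is compact. One of the two flows $v,\vh$, denoted from now on by $w$, satisfies:
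\begin{enumerate}
\item[(A1)] $w\in C^{1,1}(\overline\Omega;\R^n)$;
\item[(A2)] no $w$-optimal route from a point of $K$ touches $\partial\Omega$.
\end{enumerate}
\end{assumption}

It follows that there is $\kappa\in(0,1]$ with $\dist(K,\Gamma\cup\partial\Omega)\ge2\kappa$ such that
\begin{equation}\label{eq:margin}
\begin{gathered}
\text{every route that starts within $\kappa$ of $K$ and has $w$-excess at most $\kappa$}\\
\text{stays at distance at least $\kappa$ from $\partial\Omega$.}
\end{gathered}
\end{equation}
Otherwise the Arzel\`a--Ascoli theorem and lower semicontinuity of $\J_w$ would give an optimal route violating (A2). A route from $x$ with excess at most $1$ has length at most $2s(\dist(x,\Gamma)/c_0+1)$. Hence (A2) is automatic when $\Omega$ is large enough, and $\kappa$ is then independent of the flow.

Write $V=V_w$. For $x\in K$ and $0<r\le\kappa$, define
\[
\omega(x,r)=r^2+\sup_{|h|\le r}\bigl(2V(x)-V(x+h)-V(x-h)\bigr).
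\]
This quantity is nondecreasing in $r$ and at least $r^2$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold, and let $2\le p\le\infty$ with $p>n-1$. There are $\eta_0,C>0$, depending only on $n,p,s,c_0,\Omega,\Gamma,\kappa$ and $\|w\|_{C^{1,1}}$, with the following property. If $0<\eta\le\eta_0$ and $[\vh-v]_p\le\eta$, then every executed trajectory from $K$ reaches the target, and
\begin{equation}\label{eq:mean}
\int_K\Sel\,dx\le C\eta,\qquad \int_K(\Rr+\Rp)\,dx\le C\eta^2 .
\end{equation}
If $p=\infty$, then in addition
\begin{equation}\label{eq:point}
\eta\,\Sel(x)+\Rr(x)+\Rp(x)\le C\,\omega(x,C\eta)\qquad\text{for every }x\in K .
\end{equation}
\end{theorem}

By \eqref{eq:gauge}, the case $n=p=2$ gives the $H^1$ estimate of the introduction. Combining \eqref{eq:gauge} with \eqref{eq:point} gives the following.

\begin{corollary}\label{cor:regular}
Let Assumption~\ref{as} hold, let $x\in K$, and suppose that $\omega(x,r)\le Lr^2$ for $0<r\le\kappa$. If $0<\alpha\le1$ and $\|\vh-v\|_{C^{0,\alpha}}$ is small enough, then
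\[
\Sel(x)\le CL\|\vh-v\|_{C^{0,\alpha}}^{1/(2-\alpha)},\qquad
\Rr(x)+\Rp(x)\le CL\|\vh-v\|_{C^{0,\alpha}}^{2/(2-\alpha)} .
\]
\end{corollary}

The hypotheses of~\cite[Theorem 3.2]{HKY} imply those of the corollary with $w=v$ and $K=\{x\}$, so the case $\alpha=1$ strengthens the estimates proved there. Since $V$ is semiconcave near $K$ (Lemma~\ref{lem:barrier}), a finite $L$ exists exactly when a paraboloid touches $V$ from below at $x$. This means that $x$ is off the cut locus in the sense of~\cite{CCHW}, and by Alexandrov's theorem it holds almost everywhere.

In the rest of this section, $c$ and $C$ denote positive constants with the dependence stated in the theorem.

\subsection{The smooth flow: separation and growth}

Routes are now parameterized by $w$-time. Call a route \emph{interior} if it has $w$-excess at most $\kappa$ and stays at distance at least $\kappa$ from $\partial\Omega$. Interior routes have duration at most $C$. The first lemma is a quantitative maximum principle.

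\begin{lemma}\label{lem:adjoint}
Let $\xi:[0,S]\to\Omega$ be an interior route with heading $u$ and $w$-excess $E$. Define
\[
\dot Q=-Dw(\xi)^\top Q,\qquad Q(S)=2(\xi(S)-x_T),\qquad u^*=-Q/|Q| .
\]
Then $\|u-u^*\|_{L^2(0,S)}^2\le CE$, and
\begin{equation}\label{eq:shift}
V(\xi(0)+h)\le S+C\,(Q(0)\cdot h)_++C|h|^2\qquad\text{for }|h|\le c .
\end{equation}
\end{lemma}

\begin{proof}
We have $c\le|Q|\le C$. Let $Y$ solve $\dot Y=w(Y)+s(u+k)$ with $Y(0)=\xi(0)+h$, where $|u+k|\le1$ and $|h|+\|k\|_{L^2}\le c$. Gronwall's inequality gives $|Y-\xi|\le C(|h|+\|k\|_{L^2})$, so $Y$ stays in $\Omega$. By (A1),
\[
\frac d{dt}\,Q\cdot(Y-\xi)=s\,Q\cdot k+O(|Y-\xi|^2).
\]
With $\phi(y)=|y-x_T|^2-\rho^2$ we obtain
\begin{equation}\label{eq:end}
\phi(Y(S))\le Q(0)\cdot h+s\int_0^SQ\cdot k\,dt+C\bigl(|h|^2+\|k\|_{L^2}^2\bigr).
\end{equation}
Taking $k=0$ and using $V\le C\phi_+$ proves \eqref{eq:shift}.

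Next take $h=0$ and $k=\theta(u^*-u)$ with a small fixed $\theta>0$. Since $Q\cdot(u^*-u)=-\frac12|Q||u-u^*|^2$, inequality \eqref{eq:end} gives $\phi(Y(S))\le-c\|u-u^*\|_{L^2}^2$. The function $\phi(Y(t))$ is $C$-Lipschitz, so $Y$ reaches $\Gamma$ by time $S-c\|u-u^*\|_{L^2}^2$. This time is at least $V(\xi(0))=S-E$.
\end{proof}

For an interior optimal route $\gamma:[0,T]\to\Omega$ the lemma gives $u=u^*$. Hence
\begin{equation}\label{eq:zermelo}
\dot\gamma=w(\gamma)+su,\qquad \dot u=-(I-u\otimes u)Dw(\gamma)^\top u,
\end{equation}
with $u(T)=(x_T-\gamma(T))/\rho$. The right-hand side of \eqref{eq:zermelo} is Lipschitz. Let $P(t)$ be the covector \eqref{eq:P} of $u(t)$. Differentiation shows that $\Ham_w(\gamma,Q)$ is constant, so $P$ is a constant multiple of $Q$ and $\dot P=-Dw(\gamma)^\top P$. The pairs $(\gamma,u)$ and $(\gamma,P)$ are Lipschitz functions of each other.

\begin{lemma}\label{lem:barrier}
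Let $\gamma$ be an interior optimal route, and let $y=\gamma(\tau)$. Then
\begin{align}
V(y+h)&\le V(y)+P(\tau)\cdot h+C|h|^2&&\text{if }|h|\le cV(y),\label{eq:upper}\\
V(y+h)&\ge V(y)+P(\tau)\cdot h-C|h|^2/\tau&&\text{if }\tau>0,\ y+h\in\overline\Omega.\label{eq:lower}
\end{align}
If $\gamma'$ is another interior optimal route, with covector $P'$, then for all positive times $\tau,\tau'$ in the respective domains,
\begin{equation}\label{eq:cross}
|\gamma(0)-\gamma'(0)|+|P(0)-P'(0)|\le C\left(\frac{|\gamma(\tau)-\gamma'(\tau')|}{\max(\tau,\tau')}+|\tau-\tau'|\right).
\end{equation}
\end{lemma}

\begin{proof}
Put $\theta=P(\tau)\cdot h$ and $h'=h+\theta\dot\gamma(\tau)$. By \eqref{eq:dF}, $h'$ is orthogonal to $P(\tau)$, and hence to $Q(\tau)$. If $\theta>0$, start at $y+h$ and hold the heading $u(\tau)$ for time $\theta$. This leads to $y+h'+O(|h|^2)$, where the value is at most $V(y)+C|h|^2$, by \eqref{eq:shift} applied to the part of $\gamma$ after time $\tau$. If $\theta\le0$, apply \eqref{eq:shift} to the part of $\gamma$ after time $\tau-\theta$, whose duration is $V(y)+\theta$. The displacement is $y+h-\gamma(\tau-\theta)=h'+O(|h|^2)$, and its product with $Q(\tau-\theta)$ is $O(|h|^2)$. Both cases give \eqref{eq:upper}.

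For $|h|\ge c\tau$, inequality \eqref{eq:lower} follows from the Lipschitz bound on $V$. For smaller $h$, consider the curve $\gamma+k$ on $[0,\tau]$, where $k(t)=th/\tau$. By \eqref{eq:dF}, the first variation of its travel time is
\[
\int_0^\tau\bigl(Dw(\gamma)^\top P\cdot k-P\cdot\dot k\bigr)\,dt=-P(\tau)\cdot h,
\]
and the remainder is at most $C|h|^2/\tau$. Thus $V(\gamma(0))\le\tau-P(\tau)\cdot h+C|h|^2/\tau+V(y+h)$. Since $V(\gamma(0))=\tau+V(y)$, this is \eqref{eq:lower}.

For \eqref{eq:cross}, assume $\tau\ge\tau'$, put $y'=\gamma'(\tau')$, and take any $\ell>|y-y'|$. We claim that
\[
|P(\tau)-P'(\tau')|\le C\ell/\tau .
\]
Suppose first that $\ell\le c\min(V(y),V(y'))$. For $|h|=\ell$, apply \eqref{eq:upper} at $y'$ and then at $y$ to get
\[
V(y'+h)\le V(y)+P(\tau)\cdot(y'-y)+P'(\tau')\cdot h+C\ell^2 .
\]
Comparison with \eqref{eq:lower} gives $(P(\tau)-P'(\tau'))\cdot h\le C\ell^2/\tau$, as claimed. In the remaining case both routes end within time $C\ell$, at points at most $C\ell$ apart. The terminal covector is a Lipschitz function of the endpoint, so $|P(\tau)-P'(\tau')|\le C\ell\le C\ell/\tau$.

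Now solve \eqref{eq:zermelo} backward for time $\tau'$. This shows that $(\gamma',P')(0)$ is within $C\ell/\tau$ of $(\gamma,P)(\tau-\tau')$, which is within $C(\tau-\tau')$ of $(\gamma,P)(0)$. Finally let $\ell\downarrow|y-y'|$.
\end{proof}

The next lemma replaces coercivity of the second variation. It holds at every start, including ties and conjugate points.

\begin{lemma}\label{lem:growth}
Let $x\in K$, $\gamma\in\M_w(x)$, and $T=V(x)$. Let $\xi$ be a route from $x$ with $w$-excess $E\le\kappa$. Then
\[
r\,\|\dot\xi-\dot\gamma\|_{L^2(0,T)}\le C\bigl(E+\omega(x,r)\bigr)\qquad\text{for }0<r\le c .
\]
\end{lemma}

\begin{proof}
Both routes are interior by \eqref{eq:margin}. Let $u,Q,u^*$ belong to $\xi$ as in Lemma~\ref{lem:adjoint}. Let $u_\gamma$ and $P$ be the heading and covector of $\gamma$, and put $\delta=u^*(0)-u_\gamma(0)$. The pair $(\xi,u^*)$ solves \eqref{eq:zermelo} with the additional term $s(u-u^*)$ in the first equation. Gronwall's inequality and Lemma~\ref{lem:adjoint} give
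\[
\|\dot\xi-\dot\gamma\|_{L^2(0,T)}\le C(\sqrt E+|\delta|).
\]
Since $r\sqrt E\le E+r^2$, it remains to bound $r|\delta|$. If $\delta\neq0$, let $h=r\delta/|\delta|$. The headings are unit vectors, so $u^*(0)\cdot h=-u_\gamma(0)\cdot h=r|\delta|/2$. Hence $Q(0)\cdot h\le0$ and $P(0)\cdot h\ge cr|\delta|$. By \eqref{eq:shift} and \eqref{eq:upper},
\[
V(x+h)\le V(x)+E+Cr^2,\qquad V(x-h)\le V(x)-cr|\delta|+Cr^2 .
\]
Adding these inequalities gives $r|\delta|\le C(E+\omega(x,r))$.
\end{proof}

\subsection{Comparison of the two flows}

Call a curve \emph{tame} if its length inside every ball of radius $r$ is at most $8s^2r/c_0^2$. We write $\int_\xi$ for integration with respect to arclength. The following lemma shows that an executed trajectory is almost optimal for the reduced flow. This lets us treat policies and routes together, with no stability estimate for the feedback.

\begin{lemma}\label{lem:exec}
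Optimal routes of any flow are tame. Let $X$ solve \eqref{eq:loop} on $[0,t_1]$, and let $\xi$ be $X$ followed by a $\vh$-optimal route from $X(t_1)$. Then $\xi$ is tame, its length is at most $4s^2V_{\vh}(x)/c_0$, and
\[
\J_{\vh}(\xi)-V_{\vh}(x)\le C\int_\xi|e|^2,
\]
where $C$ depends only on $s$ and $c_0$.
\end{lemma}

\begin{proof}
Let $P\in D^+V_{\vh}(X(t))$ be the covector of the heading $u(t)$ for the flow $\vh$. At a time where $X$ and $V_{\vh}\circ X$ are differentiable, the superdifferential inequality applies in both time directions. Therefore
\[
\frac d{dt}V_{\vh}(X)=P\cdot\dot X=P\cdot v(X)-s|P|\le-\frac{c_0}{2s}.
\]
So $V_{\vh}$ decreases by at least $c_0/(4s^2)$ per unit length along $X$. The value of any flow decreases at least this fast along its own optimal routes. This gives the length bound. It also gives tameness, since a value function oscillates by at most $2r/c_0$ on a ball of radius $r$.

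Put $b=\vh(X)+su$, so that $\dot X=b-e(X)$. Every vector between $b$ and $\dot X$ has length at least $c_0$. By \eqref{eq:dF} and Taylor's formula,
\[
F_{\vh}(X,\dot X)\le1-P\cdot(\dot X-b)+C|e(X)|^2=-\frac d{dt}V_{\vh}(X)+C|e(X)|^2 .
\]
Integration over $[0,t_1]$ finishes the proof.
\end{proof}

We also need a classical trace inequality (see~\cite{AH}), and include its short proof.

\begin{lemma}\label{lem:trace}
Let $\xi$ be tame, $n-1<q<\infty$, and $f\in C^1(\R^n;\R^n)$. If $B$ is a ball of radius $r$ and $f_B$ is the mean of $f$ on $B$, then
\[
\int_{\xi\cap B}|f-f_B|^q\le C_q\,r^{q+1-n}\int_B|\nabla f|^q .
\]
\end{lemma}

\begin{proof}
For $y\in B$ we have $|f(y)-f_B|\le C\int_B|\nabla f(z)|\,|y-z|^{1-n}dz$ by~\cite[Lemma 7.16]{GT}. Choose $\beta$ with $\max(0,n-q)<\beta<1$. H\"older's inequality gives
\[
|f(y)-f_B|^q\le C_q\,r^{q-n+\beta}\int_B|\nabla f(z)|^q|y-z|^{-\beta}dz .
\]
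Integrate in $y$ along $\xi\cap B$. For $z\in B$, tameness and a decomposition into dyadic annuli give $\int_{\xi\cap B}|y-z|^{-\beta}\le C_q\,r^{1-\beta}$.
\end{proof}

Now assume the hypotheses of Theorem~\ref{thm:main}, and fix $f\in C_c^1$ with $\|f\|_{W^{1,p}}\le2\eta$ and $\|e-f\|_{L^\infty}\le4\eta^2$. For every tame curve $\xi$ in $\overline\Omega$,
\begin{equation}\label{eq:L2}
\int_\xi|e|^2\le C\eta^2,\qquad\text{and hence}\qquad |\J_{\vh}(\xi)-\J_v(\xi)|\le C\eta .
\end{equation}
For $p<\infty$ this follows from Lemma~\ref{lem:trace} with $q=p$ and a fixed ball containing $\overline\Omega$; for $p=\infty$ it is immediate. Applying \eqref{eq:L2} to optimal routes gives $|V_{\vh}-V_v|\le C\eta$.

Consequently, the optimal routes of either flow and the concatenated routes of Lemma~\ref{lem:exec} have $w$-excess at most $C\eta$. For small $\eta_0$, those that start in $K$ are interior by \eqref{eq:margin}. In particular an executed trajectory from $K$ cannot reach $\partial\Omega$. Its length is bounded and its speed is at least $c_0$, so it ends on $\Gamma$.

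A \emph{comparison} at $x\in K$ is a pair $(\gamma,\xi)$, where $\gamma\in\M_w(x)$, and $\xi$ is an executed trajectory from $x$ or an element of $\M_v(x)\cup\M_{\vh}(x)$. Both curves are parameterized by $w$-time. With $T=V(x)\in[c,C]$ and $\Phi=\J_{\vh}-\J_v$, set
\[
\Psi=\eta^2+|\Phi(\xi)-\Phi(\gamma)|,\qquad
D=\|\dot\xi-\dot\gamma\|_{L^2(0,T)}+\sqrt\Psi .
\]
The \emph{level} $\lambda$ of the comparison is the least number in $\{\eta,2\eta,4\eta,\dots\}$ with $\Psi\le\lambda D$. It measures how strongly the error acts on this pair of routes. Since $\eta^2\le\Psi\le C\eta$ and $\lambda\le\max(\eta,2\Psi/D)$, we have
\begin{equation}\label{eq:basic}
\eta\le\lambda\le2\sqrt\Psi\le2D\le C,\qquad \lambda\le C\sqrt\eta,\qquad |\xi(t)-\gamma(t)|\le D\sqrt t\quad(0\le t\le T).
\end{equation}

\begin{lemma}\label{lem:compare}
For $x\in K$,
\begin{equation}\label{eq:reduce}
\eta\,\Sel(x)+\Rr(x)+\Rp(x)\le C\sup\lambda D,
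\end{equation}
where the supremum is over the comparisons at $x$. There is a constant $N\ge1$ such that every comparison satisfies
\begin{align}
\lambda&\le C\eta+\frac CD\int_0^T|f(\xi)-f(\gamma)|\,dt,\label{eq:level}\\
\lambda D&\le C\,\omega(x,N\lambda).\label{eq:fragile}
\end{align}
\end{lemma}

\begin{proof}
The numbers $\J_v(\xi)-\J_v(\gamma)$ and $\J_{\vh}(\xi)-\J_{\vh}(\gamma)$ differ by at most $\Psi$. One of them is the $w$-excess $E\ge0$ of $\xi$. One of them is at most $C\eta^2$, either by optimality of $\xi$ or by Lemma~\ref{lem:exec} and \eqref{eq:L2}. Hence both are at most $C\Psi\le C\lambda D$ in absolute value. Each regret is a supremum of differences $\J_v(\xi)-\J_v(\xi')$, where $(\gamma,\xi)$ and $(\gamma,\xi')$ are comparisons. This bounds the regrets in \eqref{eq:reduce}.

For $\Sel$, parameterize $\xi$ on $[0,1]$ with constant speed for either flow, and let $t$ be the $w$-time at parameter $\sigma$. Applying \eqref{eq:L2} to $\xi$ and to its initial arcs, and using $E\le C\eta$, gives $|t-\sigma T|\le C\eta$. So $|\xi(t)-\gamma(\sigma T)|\le CD$ by \eqref{eq:basic}. The triangle inequality and $\eta\le\lambda$ complete the proof of \eqref{eq:reduce}.

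Let $P_\xi$ and $P_\gamma$ be the covectors \eqref{eq:P} of the headings of the two routes. Whether $w=v$ or $w=\vh$, formulas \eqref{eq:dF} and \eqref{eq:L2} give
\[
\Phi(\xi)=\int_0^{T+E}P_\xi\cdot e(\xi)\,dt+O(\eta^2),\qquad
\Phi(\gamma)=\int_0^TP_\gamma\cdot e(\gamma)\,dt+O(\eta^2).
\]
By the Cauchy--Schwarz inequality, the interval $[T,T+E]$ contributes at most $C\eta\sqrt E\le C\eta D$. Since $\|P_\xi-P_\gamma\|_{L^2(0,T)}\le CD$, replacing $P_\xi$ by $P_\gamma$ on $[0,T]$ also costs at most $C\eta D$. Replacing $e$ by $f$ costs at most $C\eta^2$. Therefore
\[
\Psi\le C\eta D+C\int_0^T|f(\xi)-f(\gamma)|\,dt,
\]
which gives \eqref{eq:level}.

Finally, apply Lemma~\ref{lem:growth} with $r=N\lambda$. Using $E\le C\lambda D$ and $\sqrt\Psi\le\sqrt{\lambda D}\le D/4+\lambda$, we get
\[
D\le\frac CN\,D+\frac{C\,\omega(x,r)}r+\frac D4+\lambda .
\]
Fix $N$ with $C/N\le1/4$, and then take $\eta_0$ so small that $r\le CN\sqrt{\eta_0}$ is allowed in Lemma~\ref{lem:growth}. Since $\lambda\le r\le\omega(x,r)/r$, inequality \eqref{eq:fragile} follows.
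\end{proof}

\subsection{Summation over starting points}

Let $U(x)=A|x|^2-V(x)$, where $A$ exceeds the constant $C$ in \eqref{eq:upper} by one. To an optimal route from a point $x$ within $\kappa$ of $K$, attach the point
\[
z=2Ax-P(0).
\]
By \eqref{eq:upper}, $U(x+h)\ge U(x)+z\cdot h+|h|^2$ for small $h$. So $U-|x|^2$ is convex on every ball in the $\kappa$-neighborhood of $K$, and $z\in\partial U(x)$. After splitting $K$ into at most $C$ pieces, we may assume that $K\subset\overline B(x_*,\kappa/2)$ and that $U-|x|^2$ is convex on $B(x_*,\kappa)$.

A comparison $(\gamma,\xi)$ inherits the point $z$ of $\gamma$. Call a finite family of comparisons \emph{separated} if the open balls $B(z_j,D_j)$ are disjoint. The next lemma uses \eqref{eq:fragile} to reduce an integral over starts to a sum over a separated family. The lemma after it uses \eqref{eq:level} to bound that sum.

\begin{lemma}\label{lem:cover}
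Let $D_\lambda(x)$ be the supremum of $D$ over the comparisons at $x$ of level $\lambda$, or $0$ if there are none. There is a separated family of comparisons of level $\lambda$ such that
\[
\int_KD_\lambda\,dx\le C\lambda\sum_jD_j^n .
\]
\end{lemma}

\begin{proof}
Partition $\R^n$ into cubes of side $\lambda$. In each cube containing the start of a comparison of level $\lambda$, choose one such comparison whose $D$ is at least half the supremum over that cube. Denote its data by $x_i,z_i,D_i$. Then
\begin{equation}\label{eq:cubes}
\int_KD_\lambda\,dx\le2\lambda^n\sum_iD_i .
\end{equation}
Let $r=N\lambda$, which is less than $\kappa/4$ for small $\eta_0$. The set $\Sigma_i=\partial U(\overline B(x_i,r))$ contains $z_i$. It is connected, because $\partial U$ is upper semicontinuous with nonempty compact convex values. The second difference $U(x_i+h)+U(x_i-h)-2U(x_i)$ is at least $2|h|^2$, and at least $2V(x_i)-V(x_i+h)-V(x_i-h)$. For $|h|\le r$ it is at most $r\diam\Sigma_i$, by the subgradient inequality at $x_i\pm h$. Thus $\omega(x_i,r)\le2r\diam\Sigma_i$. By \eqref{eq:fragile}, $\Sigma_i$ contains a point at distance at least $c_1D_i$ from $z_i$, for a constant $c_1>0$.

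By connectedness, $\Sigma_i$ contains a point at distance exactly $2kr$ from $z_i$ for every integer $0\le k\le c_1D_i/(2r)$. The open balls of radius $r$ about these points are disjoint. Since $r\le2ND_i$, their union $Z_i$ satisfies
\[
|Z_i|\ge c\lambda^{n-1}D_i,\qquad Z_i\subset B(z_i,C_1D_i),
\]
for a constant $C_1\ge1$.

We claim that $Z_i\subset\partial U(\overline B(x_i,2r))$. Let $y\in\overline B(x_i,r)$, $\zeta\in\partial U(y)$, and $|\zeta'-\zeta|<r$. For $|h|=r$, convexity of $U-|x|^2$ gives
\[
U(y+h)-U(y)-\zeta'\cdot h\ge r^2-|\zeta'-\zeta|\,r>0 .
\]
So $U(x)-\zeta'\cdot x$ has an interior minimum on $\overline B(y,r)$, which proves the claim.

Distinct points have disjoint subdifferentials, by strict convexity, and the balls $\overline B(x_i,2r)$ have bounded overlap. So the sets $Z_i$ have bounded overlap. By Vitali's covering lemma, there is a disjoint subfamily of the balls $B(z_i,C_1D_i)$, indexed by $j$, whose triples cover all of them. This subfamily is separated, and
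\[
\lambda^{n-1}\sum_iD_i\le C\Bigl|\bigcup_iB(z_i,C_1D_i)\Bigr|\le C\sum_jD_j^n .
\]
Combine this with \eqref{eq:cubes}.
\end{proof}

Suppose now that $p<\infty$. Since $p\ge2$ and $p>n-1$, we can fix $q$ with
\[
\max(n-1,\,2n/3)<q<p .
\]
Let $G=(M|\nabla f|^q)^{1/q}$, where $M$ is the uncentered Hardy--Littlewood maximal operator. This operator is bounded on $L^{p/q}(\R^n)$~\cite{Stein}, so
\begin{equation}\label{eq:max}
\int_{\R^n}G^p\le C\eta^p .
\end{equation}

\begin{lemma}\label{lem:pack}
There is a constant $C_0$ such that every separated family of comparisons of level $\lambda\ge C_0\eta$ satisfies
\[
\lambda^q\sum_jD_j^n\le C\int_{\{G>c\lambda\}}G^q .
\]
\end{lemma}

\begin{proof}
\emph{The error along one route.} Fix a comparison of level $\lambda$. Let $m=\lceil1/D\rceil$, so that $cD\le1/m\le D$. For $1\le k\le m$ put $I_k=[T(k-1)^2/m^2,\,Tk^2/m^2]$. By \eqref{eq:basic}, there is a ball $B_k$ of radius $r_k=CkD^2$ that contains $\gamma(I_k)$, $\xi(I_k)$, and all the balls $B(\gamma(\tau),\tau D)$ with $\tau\in I_k$. Define a step function $g$ by
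\[
g(\tau)=g_k:=\Bigl(\frac1{|B_k|}\int_{B_k}|\nabla f|^q\Bigr)^{1/q}\qquad(\tau\in I_k).
\]
Then
\begin{equation}\label{eq:Gg}
G\ge g(\tau)\quad\text{on }B(\gamma(\tau),\tau D).
\end{equation}
Both curves are tame and have speed at least $c_0$. Subtracting $f_{B_k}$ and using Lemma~\ref{lem:trace} with H\"older's inequality, we get
\[
\int_{I_k}|f(\xi)-f(\gamma)|\,dt\le Cr_k^2\,g_k\le CD\int_{I_k}\sqrt\tau\,g(\tau)\,d\tau,
\]
because $\int_{I_k}\sqrt\tau\,d\tau\ge ck^2D^3$. If $C_0$ is large, \eqref{eq:level} now gives $\lambda\le C\int_0^T\sqrt\tau\,g\,d\tau$. For a small constant $c_2$, the times at which $g\le c_2\lambda$ contribute at most $\lambda/2$ to the right-hand side. Since $q>2n/3$, the function $\tau^{1/2-(n-1)/q}$ belongs to $L^{q/(q-1)}(0,T)$. H\"older's inequality therefore yields
\begin{equation}\label{eq:ray}
\lambda^q\le C\int_0^T\tau^{n-1}g^q\,\mathbf 1_{\{g>c_2\lambda\}}\,d\tau .
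\end{equation}

\emph{From the route to a sector.} For a small constant $\epsilon\in(0,1)$, define
\[
S=\bigcup_{0<\tau\le T}B(\gamma(\tau),\epsilon\tau D).
\]
Suppose that a point $y$ lies in the balls of two times $\tau<\tau'$. Then
\[
\tau'-\tau=V(\gamma(\tau))-V(\gamma(\tau'))\le2\epsilon D\tau'/c_0 .
\]
For small $\epsilon$ this gives $\log(\tau'/\tau)\le CD$. So the times whose balls contain $y$ have measure at most $CD$ with respect to $d\tau/\tau$. Write $H=G^q\mathbf 1_{\{G>c_2\lambda\}}$. By \eqref{eq:Gg}, \eqref{eq:ray}, and Fubini's theorem,
\begin{equation}\label{eq:sector}
\lambda^qD^n\le C\epsilon^{-n}\int_0^T\int_{B(\gamma(\tau),\epsilon\tau D)}H\,dy\,\frac{d\tau}\tau\le C\epsilon^{-n}D\int_SH\,dy .
\end{equation}

\emph{Overlap of the sectors.} Let $S_j$ be the sectors of a separated family, and fix $y$. For each $j$ with $y\in S_j$, choose $\tau_j$ with $|y-\gamma_j(\tau_j)|<\epsilon\tau_jD_j$. For two such indices $j\ne k$, separation and \eqref{eq:cross} give
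\[
D_j+D_k\le|z_j-z_k|\le C_2\bigl(\epsilon(D_j+D_k)+|\tau_j-\tau_k|\bigr),
\]
where $C_2$ does not depend on $\epsilon$. Fix $\epsilon\le1/(2C_2)$. The open intervals with centers $\tau_j$ and half-lengths $D_j/(2C_2)$ are then disjoint, and they lie in an interval of length $C$. Hence $\sum_jD_j\mathbf 1_{S_j}\le C$. Summing \eqref{eq:sector} over $j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Arrival at the target was shown after \eqref{eq:L2}. Let $p=\infty$. Then $\int_0^T|f(\xi)-f(\gamma)|\,dt\le C\eta D$, so \eqref{eq:level} gives $\lambda\le C\eta$ for every comparison. Now \eqref{eq:point} follows from \eqref{eq:reduce} and \eqref{eq:fragile}.

For \eqref{eq:mean} we may assume $p<\infty$, since a cutoff gives $[e]_n\le C[e]_\infty$. By \eqref{eq:reduce} and Lemma~\ref{lem:cover},
\[
\int_K(\eta\,\Sel+\Rr+\Rp)\,dx\le C\sum_\lambda\lambda\int_KD_\lambda\,dx\le C\sum_\lambda\lambda^2\sum_jD_{\lambda,j}^n ,
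\]
where each inner sum is over a separated family of level $\lambda$. Every such inner sum is at most $C$, because the balls $B(z_j,D_j)$ are disjoint and lie in a fixed bounded set. The levels below $C_0\eta$ therefore contribute at most $C\eta^2$. For the other levels we use Lemma~\ref{lem:pack}, the inequality $\lambda^2\le\eta^{2-p}\lambda^p$, and \eqref{eq:max}. The levels are dyadic and $p>q$, so their contribution is at most
\[
C\eta^{2-p}\int_{\R^n}G^q\sum_{\lambda<G/c}\lambda^{p-q}\,dy\le C\eta^{2-p}\int_{\R^n}G^p\,dy\le C\eta^2 .
\]
This proves \eqref{eq:mean}.
\end{proof}

\section{Sharpness and implications for model reduction}\label{sec:sharp}

We show that the rates, the range of Sobolev exponents, and the regularity in (A1) are optimal. We then apply the theorem to multiscale flows.

\subsection{The norm of the error}

Take $s=1$, $c_0=1/2$, $\Gamma=\overline B(0,1)$, $\Omega=B(0,100)$, and $K=\{4\le|x|\le5\}$. Still water, $w=0$, satisfies Assumption~\ref{as}, and its value $|x|-1$ is smooth outside the target.

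\begin{proposition}\label{prop:norm}
In this setting, let either one of the flows $v,\vh$ be zero, and let $\mathcal R$ be either regret. The following hold with smooth errors.
\begin{enumerate}
\item[(a)] For small $\ell>0$ there is an error with $\|e\|_{C^{0,\alpha}}\le C\ell^{2-\alpha}$ for all $0<\alpha\le1$, such that $\int_K\Sel\ge c\ell$ and $\int_K\mathcal R\ge c\ell^2$.
\item[(b)] If $1\le p<2$ or $1\le p\le n-1$, then $\|e\|_{W^{1,p}}^{-2}\int_K\mathcal R$ is unbounded as $\|e\|_{W^{1,p}}\to0$.
\item[(c)] If $1\le p<\infty$ and $x\in K$, then $\|e\|_{W^{1,p}}^{-2}\,\mathcal R(x)$ is unbounded as $\|e\|_{W^{1,p}}\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
The nonzero flow consists of narrow jets pointing toward the target. Write $\bar x=x/|x|$. Let $Z$ be a nonempty $10\ell$-separated subset of the unit sphere. Let $a$ be a smooth function on the sphere, supported within distance $\ell$ of $Z$, with $0\le a\le140\ell^2$ and $a=140\ell^2$ on $Z$. Fix $\chi\in C_c^\infty(1,3)$ with $0\le\chi\le1$ and $\chi=1$ on $[3/2,5/2]$. Set
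\[
b(x)=-\chi(|x|)\,a(\bar x)\,\bar x,\qquad K_\ell=\{x\in K:\ 2\ell\le\dist(\bar x,Z)\le3\ell\}.
\]
We claim that, for small $\ell$ and with $c$ independent of $a$ and $Z$,
\begin{equation}\label{eq:bad}
\Sel\ge c\ell\quad\text{and}\quad\mathcal R\ge c\ell^2\qquad\text{on }K_\ell .
\end{equation}
We use the identity $|x-y|^2=(|x|-|y|)^2+|x||y||\bar x-\bar y|^2$. Let $x\in K_\ell$, and let $\theta\in Z$ be nearest to $\bar x$. The segment from $x$ to $3\theta$ lies in still water and has length at most $|x|-3+68\ell^2$. Continuing radially in the flow $b$ takes time at most $1+(1+140\ell^2)^{-1}\le2-70\ell^2$. Hence
\[
V_b(x)\le|x|-1-2\ell^2 .
\]
So every route from $x$ with $b$-excess less than $2\ell^2$ meets the support of $b$. By the identity above, such a route has length at least $|x|-1+c\ell^2$, and it contains a point at distance at least $\ell$ from the radial route. This proves the bound on $\Sel$.

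If $(v,\vh)=(b,0)$, the radial route is both committed and executed, and its regret is at least $2\ell^2$. Suppose that $(v,\vh)=(0,b)$. The routes of Lemma~\ref{lem:exec} have length at most $64$, so they avoid $\partial\Omega$, and executed trajectories exist by Appendix~\ref{app}. Their $b$-excess is at most $C\ell^4$, and that of a committed route is zero. Both therefore meet the support of $b$ and have regret at least $c\ell^2$. This proves \eqref{eq:bad}.

Put $\sigma=\ell^{n-1}\#Z$, so that $|K_\ell|\ge c\sigma$. If $a$ is a sum of rescaled copies of one bump function, then
\[
\|b\|_{L^\infty}\le C\ell^2,\qquad\|\nabla b\|_{L^\infty}\le C\ell,\qquad\|b\|_{W^{1,p}}\le C\ell\sigma^{1/p}.
\]
A maximal set $Z$ has $\sigma\ge c$, which gives (a). If $Z$ is a single point, then $\sigma\to0$ as $\ell\to0$. Choosing that point so that $x\in K_\ell$ gives (c). The ratio in (b) is at least $c\sigma^{1-2/p}$, which settles the case $p<2$.

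It remains to treat $n\ge3$ and $p\le n-1$. Fix $\ell$ and $Z=\{\theta\}$, and take
\[
a(\bar x)=140\ell^2\,\psi\bigl(j^{-1}\log(\ell/|\bar x-\theta|)\bigr),
\]
where $\psi$ is smooth and nondecreasing, with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. As $j\to\infty$ we have $a\to0$ almost everywhere and $\int|\nabla a|^{n-1}\le Cj^{2-n}\to0$. Thus $\|b\|_{W^{1,p}}\to0$, while \eqref{eq:bad} keeps $\int_K\mathcal R$ bounded below.
\end{proof}

\subsection{The regularity of the smoother flow}

Below $C^{1,1}$, shortest paths can merge and branch. This phenomenon goes back to Hartman and Wintner~\cite{HW}; see also~\cite{SS}. We adapt it to produce a tie at every point of a disc.

\begin{proposition}\label{prop:smooth}
For every $\alpha\in(0,1)$ there are a planar navigation problem with a flow $w\in C^{1,\alpha}$ and a disc $K$ satisfying \textup{(A2)}, with the following properties. For $v=\vh=w$ we have $\Sel\ge1/5$ on $K$. Moreover, there is a smooth field $\beta$ such that $\vh=w$ and $v=w+t\beta$ give $\int_K\Rr\ge ct$ for all small $t>0$.
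\end{proposition}

\begin{proof}
Let $s=1$ and $c_0=1/4$. Take $w=(a,0)$, where $a\in C^{1,\alpha}$ is even in $x_2$ and $|a|\le1/2$. On the strip $0\le x_1\le L$, let
\[
a=\varphi(x_2):=\tfrac12\exp(-|x_2|^{1+\alpha}).
\]
On the strip $L+1\le x_1\le L+2$, let $a=-1/2$ for $|x_2|\le1/10$ and $a=1/2$ for $|x_2|\ge1/5$. Let $K$ and $\Gamma$ be the closed unit discs centered at $(-2,0)$ and $(L+4,0)$. Let $\Omega$ be a disc about the origin, large enough for (A2). Following the axis $x_2=0$ shows that $V\le2L/3+C$ on $K$. Constants in the next paragraph are independent of $L$.

An optimal route from $K$ contains a first arc crossing the first strip. Suppose that this arc misses the axis, say $y:=x_2>0$. The flow is smooth there, so the maximum principle gives \eqref{eq:zermelo}. With $u=(\cos\theta,\sin\theta)$ this reads
\[
\dot y=\sin\theta,\qquad\dot\theta=-\varphi'(y)\cos^2\theta .
\]
The sign of $\cos\theta$ is constant. If $\cos\theta\le0$, the crossing takes time at least $2L$. Otherwise $\theta$ increases, so $y$ has at most two intervals of monotonicity, and $\sec\theta+\varphi(y)$ is constant. Let $y_0$ be the minimum of $y$ on the arc. Wherever $y\le1$,
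\[
\sec\theta\ge1+\varphi(y_0)-\varphi(y)\ge1+c(y-y_0)^{1+\alpha},
\qquad\text{so}\qquad|\dot y|\ge c(y-y_0)^{(1+\alpha)/2}.
\]
Since $\alpha<1$, the time spent in $y\le1$ is at most $C$. The crossing then takes time at least $(L-C)/(1+\varphi(1))$, where $1+\varphi(1)<3/2$. For large $L$ both cases contradict the bound on $V$. Fix such an $L$. Every optimal route from $K$ now touches the axis before it reaches the second strip.

An arc that crosses the second strip within $|x_2|\le1/10$ takes time at least $2$. A detour along $x_2=1/5$ joins the same endpoints in time at most $6/5+2/3<2$. So every optimal route later reaches $|x_2|>1/10$. Reflecting it after its first contact with the axis gives a second optimal route at distance at least $1/5$. This proves the first assertion.

For each $x\in K$ choose such a pair $\gamma,\gamma'$. By \eqref{eq:dF},
\[
\J_{w+t\beta}(\gamma)=V(x)+t\int P_\gamma\cdot\beta(\gamma)+O(t^2),
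\]
and likewise for $\gamma'$, uniformly in $x$. The two routes are injective and have different images, since $V$ determines the time along each. So the two first-order terms are different functionals of $\beta$, and they differ on some polynomial field with rational coefficients. There are countably many such fields. Hence one of them makes the difference at least some $c>0$ on a set of starts of positive outer measure. On that set $\Rr\ge|\J_v(\gamma)-\J_v(\gamma')|\ge ct-Ct^2$.
\end{proof}

\subsection{Multiscale flows and decision adequacy}

The choice $w=\vh$ is the natural one in applications. A filtered flow is smooth, and $\omega$ and all constants then depend only on the reduced problem. Suppose, for example, that $v=\vh+a\,b(x,x/\varepsilon)$, where $b$ is bounded and Lipschitz and $0<\varepsilon\le1$. Theorem~\ref{thm:main} and \eqref{eq:gauge} give
\[
\int_K(\Rr+\Rp)\,dx\le C\min\bigl(a,\ a^2/\varepsilon^2\bigr)
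\]
for $0<a\le a_0$, with $C$ and $a_0$ independent of $\varepsilon$.

The theorem also limits how often the route switches described in~\cite{HKY} occur. By Markov's inequality, the starts at which the displacement exceeds $\zeta$, or a regret exceeds $\delta$, form a set of outer measure at most
\[
C\bigl(\eta/\zeta+\eta^2/\delta\bigr).
\]

Finally, the squared $H^1$ norm is additive over cells. In the plane, for any partition of $\Omega$ into cells $\Omega_i$ and any error small in $H^1$, the integrated regret is at most $C\sum_i\|e\|_{H^1(\Omega_i)}^2$. This cellwise bound neglects no interaction between cells and remains valid across route switches. Unlike the allocation surrogate of~\cite{HKY}, however, it gives every cell the same weight.

\section{Conclusion}\label{sec:conclusion}

Linear route displacement and quadratic regret persist across the cut locus once they are averaged over starting points. They require one derivative of the model error, square integrable in the plane, and two bounded derivatives of one of the flows. At an individual start, a second difference of one value function bounds the effect of any small Lipschitz error. We have not identified the leading coefficient of the integrated regret, nor a spatial weight for the $H^1$ norm that reflects the sensitivity of the routes. Either would be a useful step toward a practical refinement rule.

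\appendix
\section{Existence of executed trajectories}\label{app}

Let $\vh\in C^{1,1}$, let $v$ be any flow, and let $y\in\Omega\setminus\Gamma$ be a point whose $\vh$-optimal routes avoid $\partial\Omega$. We show that \eqref{eq:loop} has a solution from $y$ on a short interval $[0,t_1]$. The argument adapts that of Bressan, Cellina, and Colombo~\cite{BCC} for differential inclusions without convexity.

\emph{Approximation.} Apply Lemma~\ref{lem:barrier} with $w=\vh$ and $K=\{y\}$. Every point near $y$ has a covector $P$ with $\Ham_{\vh}=1$ that satisfies \eqref{eq:upper} for $|h|\le c$. Form Euler polygons $X_k$ with step tending to zero. On each step use the velocity $v+su_k$, where $u_k=-P_k/|P_k|$, and where $v$ and such a covector $P_k$ are taken at the last node. Along a subsequence, $X_k\to X$ uniformly and $(u_k,P_k,|P_k|)\rightharpoonup(u,P,m)$ weakly in $L^2$. Then
\[
\dot X=v(X)+su,\qquad|u|\le1,\qquad m\ge\max\bigl(|P|,1/(2s)\bigr).
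\]
Inequality \eqref{eq:upper} is affine in the covector, so it passes to the limit. Hence $P(t)\in D^+V_{\vh}(X(t))$ for almost every $t$.

\emph{Strong convergence.} Use the chain rule from Lemma~\ref{lem:exec} for $X$, and sum \eqref{eq:upper} over the steps of $X_k$. This gives
\[
\int_0^{t_1}P\cdot(v(X)+su)\,dt=V_{\vh}(X(t_1))-V_{\vh}(y)\le\int_0^{t_1}\bigl(P\cdot v(X)-sm\bigr)\,dt .
\]
Thus $\int m\le-\int P\cdot u\le\int m|u|$, so $|u|=1$ almost everywhere and $u_k\to u$ strongly in $L^2$. Relation \eqref{eq:P} therefore passes to the limit, and $u(t)$ is $\vh$-optimal at $X(t)$ for almost every $t$.

\emph{Continuation.} Suppose that all the concatenated routes of Lemma~\ref{lem:exec} from $x$ avoid $\partial\Omega$, as they do in Theorem~\ref{thm:main} and Proposition~\ref{prop:norm}. The local result then applies at every point outside $\Gamma$ that a solution reaches. Solutions have uniformly bounded duration and speed, so a maximal solution ends on $\Gamma$.

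\begin{thebibliography}{99}

\bibitem{AH} D.~R. Adams and L.~I. Hedberg, \emph{Function Spaces and Potential Theory}, Springer, 1996.

\bibitem{AA} G.~Alberti and L.~Ambrosio, \emph{A geometrical approach to monotone functions in $\R^n$}, Math. Z., 230 (1999), pp.~259--316.

\bibitem{BRS} D.~Bao, C.~Robles, and Z.~Shen, \emph{Zermelo navigation on Riemannian manifolds}, J. Differential Geom., 66 (2004), pp.~377--435.

\bibitem{BS} J.~F. Bonnans and A.~Shapiro, \emph{Perturbation Analysis of Optimization Problems}, Springer, 2000.

\bibitem{BCC} A.~Bressan, A.~Cellina, and G.~Colombo, \emph{Upper semicontinuous differential inclusions without convexity}, Proc. Amer. Math. Soc., 106 (1989), pp.~771--775.

\bibitem{CCHW} P.~Cannarsa, W.~Cheng, J.~Hong, and W.~Wei, \emph{On the cut locus of Hamilton--Jacobi equations I: structure and propagation via the touching approach}, arXiv:2609.02879, 2026.

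\bibitem{CFS} P.~Cannarsa, H.~Frankowska, and T.~Scarinci, \emph{Second-order sensitivity relations and regularity of the value function for Mayer's problem in optimal control}, SIAM J. Control Optim., 53 (2015), pp.~3642--3672.

\bibitem{CS} P.~Cannarsa and C.~Sinestrari, \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}, Birkh\"auser, 2004.

\bibitem{CDM} G.~Carlier, A.~Delalande, and Q.~M\'erigot, \emph{Quantitative stability of the pushforward operation by an optimal transport map}, Found. Comput. Math., published online 2024.

\bibitem{DL} A.~Dom\'inguez Corella and T.~M. L\^e, \emph{On the growth of nonconvex functionals at strict local minimizers}, arXiv:2409.01833, 2024.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{HW} P.~Hartman and A.~Wintner, \emph{On the problems of geodesics in the small}, Amer. J. Math., 73 (1951), pp.~132--148.

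\bibitem{HKY} R.~Hu, B.~Kong, and X.~Yang, \emph{Decision stability and model reduction for Hamilton--Jacobi navigation in multiscale flows}, arXiv:2611.22176, 2026.

\bibitem{JP} M.~Jones and M.~Peet, \emph{Bounding the error of value functions in Sobolev norm yields bounds on suboptimality of controller performance}, arXiv:2502.15421, 2025.

\bibitem{Lin} Y.~Lin, Z.~Duan, T.~Li, N.~Bai, and Z.~Sun, \emph{Characterizing robustness in nonlinear optimal control: from stability to optimality}, arXiv:2607.07570, 2026.

\bibitem{MTR} H.~Mania, S.~Tu, and B.~Recht, \emph{Certainty equivalence is efficient for linear quadratic control}, in Advances in Neural Information Processing Systems 32, 2019.

\bibitem{Mather} J.~N. Mather, \emph{Action minimizing invariant measures for positive definite Lagrangian systems}, Math. Z., 207 (1991), pp.~169--207.

\bibitem{SS} C.~S\"amann and R.~Steinbauer, \emph{On geodesics in low regularity}, arXiv:1710.10887, 2017.

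\bibitem{Stein} E.~M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.

\end{thebibliography}
\end{document}
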